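# PARETO OPTIMALITY FORCES ELLIPTICAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear reward fitted to pairwise comparisons can reverse a preference that every voter shares. This failure of Pareto optimality (PO) is known to occur on specially built datasets, and known not to occur when the comparisons are spherically symmetric. We determine what happens in between. Fix a nonnegative, nonincreasing, convex, classification-calibrated loss, such as the Bradley–Terry loss. Fix a comparison distribution in dimension $d\ge3$ that has finite risk and puts no mass on hyperplanes. We prove that the loss guarantees PO for every electorate if and only if the distribution is elliptical, meaning a linear image of a spherically symmetric one. On every other distribution, three weighted voters produce a strict violation. For $d\ge4$ and regular densities, we prove converses for nonconvex losses too. In particular, the linear Kemeny rule guarantees PO exactly when the comparison directions are distributed like those of a centered Gaussian. Finally, for independent bounded features, any label-free reweighting that restores PO, even approximately, keeps only an exponentially small effective fraction of the data.

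## 1 INTRODUCTION

Reward models are trained on comparisons made by voters who disagree. In linear social choice (Ge et al., 2024), a comparison is the difference $x\in\mathbb R^d$ of two feature vectors. Each voter judges it by a linear function, and the learner fits a linear score by minimizing a margin loss $\phi$. Pareto optimality (PO) asks that the score agree with the voters whenever they all agree with each other.

Two kinds of results are known. Ge et al. (2024) construct, for each standard convex loss, a dataset on which PO fails. Hollender & Kraiczy (2026) prove that PO holds when comparisons are uniform on the sphere, and propose dataset design as a remedy. Anonymous (2026), our starting point, extends this guarantee to spherically symmetric comparisons. That paper also introduces Pareto calibration, which characterizes PO for a given labeled dataset through an inequality between two infima.

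A dataset designer chooses comparisons before seeing labels, and so needs to know which comparison distributions are safe for every electorate. Anonymous (2026) describes spherical symmetry as the only exception to the impossibility. To our knowledge, no converse of this kind has been proved, even for the Bradley–Terry loss. The known counterexamples leave open that most natural distributions are safe, or that each loss has its own safe family.

We prove the converse, with "spherical" replaced by "elliptical" (Theorem 3.1). In dimension at least three, all the usual nonincreasing convex losses have the same safe distributions, and these are exactly the elliptical ones. The proof needs no density, and no smoothness of the loss away from zero. The conclusion fails in dimension two, and it fails without monotonicity of the loss.

We then examine the natural ways around this theorem. Truncating the loss, or replacing it by the 0-1 loss, still requires the comparison directions to be those of an elliptical distribution (Theorem 4.1). Reweighting comparisons before seeing their labels can cost a factor exponential in $d$ in effective sample size, even for responses drawn uniformly from a cube (Theorem 5.1).

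## 2 PRELIMINARY

A *design* is a probability measure $\mu$ on $\mathbb R^d$ that has a finite first moment, gives zero mass to every affine hyperplane, and is invariant under $x\mapsto-x$. We write $X\sim\mu$. An *electorate* $\nu$ is a finite list of voters $v_i\in\mathbb R^d\setminus\{0\}$ with weights $\nu_i>0$ summing to one. The risk of a score $\theta\in\mathbb R^d$ is

$$L_\nu(\theta):=\sum_i\nu_i\,\mathbb E\,\phi\big(\operatorname{sgn}\langle v_i,X\rangle\,\langle\theta,X\rangle\big).$$

The integrand is even in $X$, so the symmetry of $\mu$ is only a convention.

Let $U_\nu:=\{x:\langle v_i,x\rangle>0\text{ for all }i\}$ be the set of unanimous comparisons, and let $K_\nu$ be the closed convex cone generated by the voters. We call $\nu$ *pointed* if $U_\nu\ne\emptyset$.

**Definition 2.1** (PO; Hollender & Kraiczy, 2026). *A score $\theta$ is PO for $\nu$ if $\langle\theta,x\rangle>0$ for every $x\in U_\nu$.*

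For pointed $\nu$, Farkas' lemma shows that the PO scores form the set $K_\nu\setminus\{0\}$. The next definition requires the Pareto calibration inequality of Anonymous (2026), over linear scores, for all electorates.

**Definition 2.2.** *The pair $(\mu,\phi)$ is universally Pareto calibrated if, for every $\nu$ and every $x\in U_\nu$,*

$$\inf_{\langle\theta,x\rangle\le0}L_\nu(\theta)>\inf_\theta L_\nu(\theta).$$

*The Pareto gap of a pointed electorate is $\Gamma(\nu):=\inf_{K_\nu}L_\nu-\inf_{\mathbb R^d}L_\nu$.*

Thus every PO score has excess risk at least $\Gamma(\nu)$.

**Definition 2.3.** *A design is elliptical if the law of $AX$ is rotation invariant for some invertible matrix $A$. It is angularly elliptical if $AX/|AX|$ is uniform on the sphere for some invertible $A$.*

The substitution $(X,v_i,\theta)\mapsto(AX,A^{-\top}v_i,A^{-\top}\theta)$ preserves the risk and all these notions. We may therefore change coordinates freely.

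### 2.1 Two Classes of Losses

The **convex class** $\mathcal C$ consists of the convex nonincreasing $\phi:\mathbb R\to\mathbb R$ with $\inf\phi=0$ that are differentiable at $0$ with $\phi'(0)<0$. The last condition is classification calibration (Bartlett et al., 2006). The class contains the logistic (Bradley–Terry), exponential, hinge and squared hinge losses. For $\phi\in\mathcal C$ we always assume $\mathbb E\,\phi(-M|X|)<\infty$ for all $M>0$, so that risks are finite. This is automatic for Lipschitz losses.

The **bounded class** $\mathcal B$ consists of the 0-1 loss $\mathbf 1_{t\le0}$, together with all nonincreasing $\phi:\mathbb R\to[0,1]$ such that $\phi(-\infty)=1$, $\int_0^\infty\phi<\infty$, and $\phi'(0)$ exists and is negative. It contains the sigmoid loss. It also contains the truncations $1-e^{-\ell/C}$ and $\ell/(C+\ell)$ of the logistic or exponential loss $\ell$, which are those of Anonymous (2026) up to scale.

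**Lemma 2.1.** *Let $\phi\in\mathcal C\cup\mathcal B$, and let $\nu$ be pointed with $\Gamma(\nu)>0$. Then $(\mu,\phi)$ is not universally Pareto calibrated. If $\phi\in\mathcal C$, there is a nonempty open cone in $U_\nu$ on which every score of sufficiently small excess risk is strictly negative.*

All proofs are in the appendices.

## 3 WHICH DATA LET A CONVEX LOSS ENFORCE PO?

We begin with the easy direction. For convex losses it is essentially Theorem E.1 of Anonymous (2026) in new coordinates. A reflection argument shows that convexity is not needed.

**Proposition 3.1.** *If $d\ge2$, $\mu$ is elliptical and $\phi\in\mathcal C\cup\mathcal B$, then $(\mu,\phi)$ is universally Pareto calibrated.*

Our main result is the converse.

**Theorem 3.1** (PO characterizes elliptical designs). *Let $d\ge3$, let $\mu$ be a design, and let $\phi\in\mathcal C$. The following are equivalent.*

*(i) $\mu$ is elliptical.*

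*(ii) $(\mu,\phi)$ is universally Pareto calibrated.*

*(iii) $\Gamma(\nu)=0$ for every pointed electorate with at most three voters.*

Condition (i) does not involve $\phi$. So if one loss in $\mathcal C$ fails on a design, they all do. Condition (iii) allows the most favorable choice among minimizers, so tie-breaking cannot help.

**Example 3.1.** Compare two independent uniform points of $[0,1]^d$, with $d\ge3$. This design is log-concave, has covariance proportional to the identity, and covers every direction. Its support is a cube, so it is not elliptical. For each loss in $\mathcal C$, some electorate of at most three voters therefore makes every near-minimizer reverse a fixed set of unanimous comparisons of positive probability.

**From PO to geometry.** The proof attaches a norm to every score. Let $\phi'$ be the right derivative, and put

$$a(t):=\tfrac12\big(\phi'(t)-\phi'(-t)\big),\qquad b(t):=-\tfrac12\big(\phi'(t)+\phi'(-t)\big)>0,$$

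$$c_\theta:=\mathbb E\big[a(\langle\theta,X\rangle)X\big],\qquad h_\theta(v):=\mathbb E\big[b(\langle\theta,X\rangle)\,|\langle v,X\rangle|\big].$$

Each $h_\theta$ is a norm, and

$$\nabla L_\nu(\theta)=c_\theta-\sum_i\nu_i\nabla h_\theta(v_i).\tag{1}$$

Voters in a common plane (a two-dimensional subspace) should be aggregated inside that plane. This constrains all the norms.

**Lemma 3.1.** *Assume (iii). For every $\theta$ and every plane $P\ni\theta$, the vectors $c_\theta$ and $\nabla h_\theta(v)$, $v\in P\setminus\{0\}$, span a space of dimension at most two. Moreover, after a linear change of coordinates, the measure $S\mapsto\mathbb E[\,|X|\mathbf 1\{X/|X|\in S\}]$ on the sphere is rotation invariant.*

We work in these coordinates. The lemma controls only a first moment in each direction, and we need the entire law. For $\theta\neq0$, let $H_\theta:=\{x:\langle\theta,x\rangle=1\}$. Let $\xi_\theta$ be the point $X/\langle\theta,X\rangle\in H_\theta$, with $X$ drawn from the probability measure

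$$\frac{b(\langle\theta,x\rangle)\,|\langle\theta,x\rangle|}{h_\theta(\theta)}\,\mu(dx).$$

Then

$$\mathbb E|\langle v,\xi_\theta\rangle|=\frac{h_\theta(v)}{h_\theta(\theta)},\qquad m_\theta:=\mathbb E\,\xi_\theta=\frac{\nabla h_\theta(\theta)}{h_\theta(\theta)}.\tag{2}$$

The key fact is that the laws of all the $\xi_\theta$ are sections of one function, and that these sections are round.

**Lemma 3.2.** *Assume (iii). There is a Borel function $g>0$ on $\mathbb R^d\setminus\{0\}$ such that, for every $\theta\ne0$, the density of $\xi_\theta$ is proportional to $g|_{H_\theta}$. For almost every $\theta$, the law of $\xi_\theta-m_\theta$ is rotation invariant in $\theta^\perp$.*

Two sections must agree where they intersect, and this locates their centers.

**Lemma 3.3.** *Assume (iii). For every $\theta\ne0$, both $m_\theta$ and $c_\theta$ are multiples of $\theta$.*

It follows that $\mathbb E\,\phi(|\langle\theta,X\rangle|)$ depends only on $|\theta|$. A deconvolution argument then shows that $X$ is rotation invariant.

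The next two examples show that the hypotheses on dimension and monotonicity are needed.

**Example 3.2** (Dimension two). Let $X_1,X_2$ be i.i.d. symmetric $\alpha$-stable with $1<\alpha<2$. Then $\langle\theta,X\rangle$ has the law of $\|\theta\|_\alpha X_1$, so the design is not elliptical. For the logistic loss $b\equiv\frac12$, and (1) shows that a minimizer has $\nabla\|\theta\|_\alpha$ in the direction of $\sum_i\nu_i\nabla\|v_i\|_\alpha$. The gradient map is an odd homeomorphism of the circle of directions. It therefore sends arcs shorter than a half circle to such arcs. Hence $\theta\in K_\nu$, and $\Gamma(\nu)=0$ for every pointed $\nu$.

**Example 3.3** (Squared loss). For $\phi(t)=(1-t)^2$ the minimizer is $(\mathbb E XX^\top)^{-1}\sum_i\nu_i\mathbb E[\operatorname{sgn}\langle v_i,X\rangle X]$. Let $X/|X|$ be uniform. Let the conditional law of $|X|$ vary with the direction while its first two moments stay constant. This design is not elliptical, but the minimizer is a positive multiple of $\sum_i\nu_iv_i/|v_i|$, which is PO.

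## 4 TRUNCATED LOSSES AND THE KEMENY RULE

Anonymous (2026) views convex losses as relaxations of the Kemeny rule, which minimizes the 0-1 loss. We now show that undoing the relaxation does not remove the need for symmetry.

Call a design *regular* if it has a continuous density $p$ with $p(0)>0$ and $p(x)=O(|x|^{-d-2})$ at infinity. For $\phi\in\mathcal B$, let

$$\beta(\phi):=\int_0^\infty\phi-\int_{-\infty}^0(1-\phi)\in[-\infty,\infty)$$

be the signed area between $\phi$ and the 0-1 loss. The truncations in Section 2.1 have $\beta<0$ for all sufficiently large caps $C$.

**Theorem 4.1.** *Let $d\ge4$, let $\mu$ be regular, and let $\phi\in\mathcal B$. Suppose $\Gamma(\nu)=0$ for every pointed $\nu$. Then $\mu$ is angularly elliptical. If $\beta(\phi)<0$, then $\mu$ is elliptical.*

The 0-1 risk depends only on the law of $X/|X|$. Lemma 2.1 and Proposition 3.1 therefore give two further characterizations.

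**Corollary 4.1.** *Let $d\ge4$ and let $\mu$ be regular. The 0-1 loss is universally Pareto calibrated if and only if $\mu$ is angularly elliptical. A loss in $\mathcal B$ with $\beta<0$ is universally Pareto calibrated if and only if $\mu$ is elliptical.*

A stationary point of a nonconvex risk need not be optimal, so the argument of Section 3 does not apply. However, the risk becomes convex in the limit where the voters nearly agree. Fix a hyperplane $V$ through the origin. For $z,t,z_i\in V$ and $\tau>0$, define

$$\psi(s):=\int_s^\infty\phi+\int_{-s}^\infty\phi,\qquad \Psi(z):=\int_V\psi(\langle z,y\rangle)\,p(y)\,dy,$$

$$J(t,\tau):=\sum_i\nu_i\,\tau\,\Psi\Big(\frac{t-z_i}{\tau}\Big).$$

The derivative $\psi'(s)=\phi(-s)-\phi(s)$ is nondecreasing. Hence $\Psi$ is convex, and $J$, a sum of perspectives of $\Psi$, is jointly convex.

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, for any finite list of points $z_i\in V$ and weights $\nu_i>0$,*

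$$\inf\{J(t,\tau):t\in\operatorname{conv}\{z_i\},\ \tau>0\}=\inf\{J(t,\tau):t\in V,\ \tau>0\}.$$

## 5 THE COST OF REWEIGHTING

A designer can also replace $\mu$ by $w\mu$, where $w(x)\ge0$ and $\mathbb E\,w(X)=1$. The usual effective sample fraction is $1/\mathbb E\,w(X)^2$. For a filter, this is the fraction of comparisons kept.

**Theorem 5.1.** *Let $\phi\in\mathcal C\cup\mathcal B$. Let the coordinates of $X$ be i.i.d. with an even, continuous, compactly supported density $f$ satisfying $f(0)>0$. There are $c,\delta>0$, depending only on $\phi$ and $f$, with the following property. For every $d\ge4$ and every weight function with $\mathbb E\,w=1$ and $\mathbb E\,w^2\le e^{cd}$, some pointed electorate has $\Gamma(\nu)\ge\delta$ under $w\mu$.*

The theorem covers Example 3.1, and the gap $\delta$ does not shrink with the dimension. It is consistent with the positive truncation and reweighting results of Anonymous (2026). Those use unrestricted scores, with caps or weights that depend on which pairs are unanimous. A single label per comparison does not directly reveal that information.

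## 6 RELATED WORK

**Social choice and alignment.** Besides the results described above, Hollender & Kraiczy (2026) show that the Bradley–Terry loss can violate PO when directions are uniform but lengths vary. For $d\ge3$, Theorem 3.1 shows that this happens for every such design in which length and direction are dependent, and for every loss in $\mathcal C$. Ge et al. (2024) and Nasipuri et al. (2026) enforce PO on finite candidate sets by imposing the unanimous pairs as constraints.

**Misspecified regression.** Elliptical covariates are a classical sufficient condition for misspecified estimators to recover a direction (Li & Duan, 1989). For mixtures of linear classifiers with Gaussian covariates, Sun et al. (2014) use a moment vector lying in the cone of the components. Hardin (1982) and Eaton (1986) characterize elliptical or spherical laws through their conditional means. Our hypothesis concerns only the location of the minimizers of one fixed loss.

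**Location theory.** In dimension at least three, weighted medians can always be chosen in the convex hull of the data only if the norm is Euclidean (Durier, 1994; see also Pakhrou, 2023). Deducing Euclidean structure from a hull property is an idea from that literature. When $\beta\ge0$, Step 1 of Appendix D is a smooth case of Durier's theorem. The reduction in Lemma 4.1 and the analysis of the score-dependent norms in Lemmas 3.1–3.3 are, to our knowledge, new.

## 7 CONCLUSION

For nonincreasing calibrated convex losses in dimension at least three, guaranteeing PO is a property of the comparison distribution alone, namely ellipticity. For regular designs in dimension at least four, the Kemeny rule removes only the constraint on lengths. Two cases remain open for bounded losses. One is dimension three. The other is the exact condition for losses with $\beta\ge0$ other than the 0-1 loss, which we place between angular ellipticity and ellipticity.

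## REFERENCES

Anonymous. Pareto calibration for pairwise learning. Submission to ICLR 2027, 2026.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

R. Durier. The Fermat–Weber problem and inner-product spaces. *Journal of Approximation Theory*, 78:161–173, 1994.

M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.

R. J. Gardner. *Geometric Tomography*. Cambridge University Press, second edition, 2006.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

C. D. Hardin. On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:293–302, 1982.

A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. *ICLR*, 2026. Extended version, arXiv:2611.13369.

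S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16:93–97, 1939.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76, 1967.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

S. Nasipuri, S. Ray Chowdhury, and S. Roy. Axiom satisfiability of linear rewards in alignment. arXiv:2610.06892, 2026.

T. Pakhrou. Location problem and inner product spaces. *Journal of Functional Analysis*, 2023.

Y. Sun, S. Ioannidis, and A. Montanari. Learning mixtures of linear classifiers. *ICML*, 2014.

## A TOOLS

We use three classical facts.

- **Kakutani's theorem** (Kakutani, 1939). A norm on $\mathbb R^n$, $n\ge3$, is Euclidean (comes from an inner product) if every plane is the range of a linear projection of norm one.
- **Injectivity of the cosine transform** (Gardner, 2006, Appendix C). A finite even measure $m$ on the sphere is determined by the function $v\mapsto\int|\langle v,u\rangle|\,m(du)$.
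- **Cramér–Wold.** If the projections of a random vector on all unit vectors have the same law, then its law is invariant under orthogonal maps.

**Lemma A.1.** *Let $h$ be a norm on $\mathbb R^n$, $n\ge3$, differentiable away from $0$. If $\nabla h(P\setminus\{0\})$ spans at most two dimensions for every plane $P$, then $h$ is Euclidean.*

*Proof.* Let $Q$ be this span. Since $\langle v,\nabla h(v)\rangle=h(v)$, we have $P\cap Q^\perp=\{0\}$. Counting dimensions gives $\mathbb R^n=P\oplus Q^\perp$. For $v\in P\setminus\{0\}$ and $z\in Q^\perp$, convexity gives $h(v+z)\ge h(v)+\langle\nabla h(v),z\rangle=h(v)$. So the projection onto $P$ along $Q^\perp$ has norm one, and Kakutani's theorem applies. □

The next lemma is a Mellin deconvolution argument of a standard type.

**Lemma A.2.** *Let $f:[0,\infty)\to\mathbb R$ be convex, Lipschitz and not affine. Let $Y_1,Y_2$ be positive integrable random variables with $\mathbb Ef(\lambda Y_1)=\mathbb Ef(\lambda Y_2)$ for all $\lambda>0$. Then $Y_1$ and $Y_2$ have the same law.*

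*Proof.* Write the right derivative as $f'(t)=f'(0)+\Delta\,\mathbb P(S\le t)$, where $\Delta>0$ and $S$ is a positive random variable independent of the $Y_j$. Differentiate the hypothesis in $\lambda$ from the right, and subtract the limit as $\lambda\downarrow0$. This shows that $\mathbb E[Y_j\mathbf 1\{S/Y_j\le\lambda\}]$ does not depend on $j$. Integrating $\lambda^{-it}$ against the measure with this distribution function gives

$$\mathbb E S^{-it}\;\mathbb E Y_1^{1+it}=\mathbb E S^{-it}\;\mathbb E Y_2^{1+it}\qquad(t\in\mathbb R).$$

The first factor is nonzero for small $t$. The function $\zeta\mapsto\mathbb EY_1^\zeta-\mathbb EY_2^\zeta$ is holomorphic for $0<\operatorname{Re}\zeta<1$, continuous on the closed strip, and zero on a boundary segment. By Schwarz reflection it vanishes identically. Taking $\zeta=it$ shows that $\log Y_1$ and $\log Y_2$ have the same characteristic function. □

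## B PROOFS FOR THE PARETO GAP AND THE POSITIVE RESULT

We first record two compactness facts. Let $\phi\in\mathcal C$, and let $D$ be the event that the voters do not all agree on $X$. Since $\phi(-t)\ge|\phi'(0)|t$ for $t\geq0$,

$$L_\nu(\theta)\ge|\phi'(0)|\,\min_i\nu_i\;\mathbb E\big[\mathbf 1_D|\langle\theta,X\rangle|\big].\tag{3}$$

So $L_\nu$ is coercive if $\mathbb P(D)>0$. If $\mathbb P(D)=0$, then $L_\nu(rv_1)\to0$ as $r\to\infty$, and $\Gamma(\nu)=0$.

For $\phi\in\mathcal B$, the map $(r,e)\mapsto L_\nu(re)$ extends continuously from $(0,\infty)\times\mathbb S^{d-1}$ to $[0,\infty]\times\mathbb S^{d-1}$. This follows from bounded convergence, because $\phi$ has countably many jumps and $\mu$ gives no mass to affine hyperplanes. At $r=\infty$ the extension is the 0-1 risk.

**Proof of Lemma 2.1.** If $\phi\in\mathcal C$, then $\Gamma(\nu)>0$ forces $L_\nu$ to be coercive. Its minimizers form a compact convex set $M$ disjoint from $K_\nu$.

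If $\phi\in\mathcal B$, take a minimizing sequence. It is eventually nonzero because $0\in K_\nu$. Pass to a subsequence converging to some $(r,e)$, and put $M=\{e\}$. If $e$ were in $K_\nu$, continuity would give $\Gamma(\nu)=0$. So again $M\cap K_\nu=\emptyset$.

In both cases, separation gives $x$ such that $\langle\cdot,x\rangle$ is negative on $M$ and nonnegative on $K_\nu$. After adding a small element of $U_\nu$, we have $x\in U_\nu$. The calibration inequality fails at this $x$. In the convex case, near-minimizers lie near $M$, so they are all negative on a fixed neighborhood of $x$ in $U_\nu$, and on the cone it generates. □

**Proof of Proposition 3.1.** We use two-point symmetrization, a continuous form of the swap argument in Theorem 2.2 of Anonymous (2026). Assume that $\mu$ is rotation invariant, and fix $x\in U_\nu$.

The infimum of $L_\nu$ on $\{\langle\theta,x\rangle\le0\}$ is attained. For $\phi\in\mathcal B$ this holds once we allow $r=\infty$. For $\phi\in\mathcal C$, every direction in this half-space disagrees with $v_1$ with positive probability, so the convex function $L_\nu$ tends to infinity along each of its rays. It therefore suffices to show that every $\theta$ in the half-space can be strictly improved.

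Suppose $\theta=0$. Rotation invariance gives $\mathbb E[\operatorname{sgn}\langle v_i,X\rangle X]=\gamma v_i/|v_i|$ with $\gamma>0$. The derivative of $L_\nu$ at $0$ along $x$ is thus $\phi'(0)\gamma\sum_i\nu_i\langle v_i,x\rangle/|v_i|<0$. For the 0-1 loss, we instead have $L_\nu(0)=1$ and $\inf L_\nu\le\frac12$.

Suppose $\theta\ne0$. Since $U_\nu$ is open, it contains a unit vector $x'$ with $\langle\theta,x'\rangle<0$. Let $R$ be the reflection in $x'^\perp$. Put $s(y):=\sum_i\nu_i\operatorname{sgn}\langle v_i,y\rangle$ and $B(t):=\frac12(\phi(-t)-\phi(t))$. The function $B$ is odd, nondecreasing, and positive on $(0,\infty)$. The even part of $\phi$ contributes equally to the risks of $\theta$ and $R\theta$. Averaging over $X$ and $RX$ gives

$$L_\nu(\theta)-L_\nu(R\theta)=\tfrac12\,\mathbb E\Big[\big(s(X)-s(RX)\big)\big(B(\langle\theta,RX\rangle)-B(\langle\theta,X\rangle)\big)\Big].$$

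Since $X-RX=2\langle X,x'\rangle x'$, each factor is either zero or has the sign of $\langle X,x'\rangle$. Both are positive when $X/|X|$ is near $x'$. So the difference is positive. When $r=\infty$, apply the same computation to the 0-1 loss. □

## C PROOFS FOR CONVEX LOSSES

For $|\theta|\le M$, convexity gives $|\phi'(\pm\langle\theta,X\rangle)|\,|X|\le\phi(-(M+1)|X|)$, which is integrable. The function $\phi'$ is continuous at $0$ and outside a countable set. Dominated convergence therefore justifies (1), with

$$\nabla h_\theta(v)=\mathbb E\big[b(\langle\theta,X\rangle)\operatorname{sgn}\langle v,X\rangle X\big].$$

It also shows that $c_\theta$ and $\nabla h_\theta(v)$ are jointly continuous in $\theta\in\mathbb R^d$ and $v\ne0$. Since $b$ is even, $\theta\mapsto m_\theta$ is continuous and odd on $\mathbb R^d\setminus\{0\}$.

**Proof of Lemma 3.1.**

*Step 1: if $\nu$ has at most three voters, all in a plane $P$, and $L_\nu$ is coercive, then $L_\nu$ has a global minimizer in $P$.*

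Take a unit vector $n\perp P$, and let $\nu^\varepsilon$ have voters $v_i+\varepsilon n$ with the same weights. For $\varepsilon>0$ it is pointed, because $n$ is unanimous. As $\varepsilon\downarrow0$, the convex functions $L_{\nu^\varepsilon}$ converge to $L_\nu$ pointwise, hence locally uniformly. So for small $\varepsilon$ they are coercive, their minimizers lie in a fixed ball, and limit points of these minimizers minimize $L_\nu$.

By (iii), $L_{\nu^\varepsilon}$ has a minimizer in $K_{\nu^\varepsilon}\subset P+\mathbb R_+n$. Hence $L_\nu$ has a minimizer in $P+\mathbb R_+n$. Likewise it has one in $P-\mathbb R_+n$. The segment between them consists of minimizers and meets $P$.

*Step 2: the dimension bound for good $\theta$.*

Choose $t_0>0$ with $\phi'(t_0)<0$, and call $\theta$ *good* if $\mathbb P(|\langle\theta,X\rangle|<t_0)>0$. Fix a good $\theta\in P$. Let $\pi$ be the orthogonal projection onto $P$, and let

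$$Z:=\operatorname{conv}\{\nabla h_\theta(v):v\in P\setminus\{0\}\}.$$

Then $\pi Z$ is the dual unit ball of the norm $h_\theta|_P$. We have $b(t)-|a(t)|=-\phi'(|t|)$, which is nonnegative and is positive for $|t|<t_0$. So $\langle v,c_\theta\rangle<h_\theta(v)$ for all $v\ne0$. Thus $\pi c_\theta$ is an interior point of $\pi Z$.

We claim that every $z\in Z$ with $\pi z=\pi c_\theta$ equals $c_\theta$. Write $z=\sum_i\nu_i\nabla h_\theta(v_i)$ with $v_i\in P$. Consider all probability weights on these $v_i$ whose combination projects to $\pi c_\theta$. They form a polytope cut out of the nonnegative orthant by three linear equations, so its vertices have at most three nonzero entries. It suffices to prove the claim for such a vertex $\nu$.

By (1), $\pi\nabla L_\nu(\theta)=0$, so $\theta$ minimizes $L_\nu$ on $P$. The voters disagree with positive probability. Otherwise all the $\nabla h_\theta(v_i)$ would coincide, and $\pi c_\theta$ would lie on the boundary of $\pi Z$. By (3) and Step 1, $\theta$ is a global minimizer. Now (1) gives $z=c_\theta$, proving the claim.

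A linear map sends the relative interior of a convex set onto the relative interior of its image. So the fiber of $Z$ over $\pi c_\theta$ contains a relative interior point of $Z$. If $\dim Z\ge3$, this fiber would contain a segment, contrary to the claim. Hence $\dim Z=2$ and $c_\theta\in Z$. Since $Z=-Z$, its linear span has dimension two.

*Step 3: normalization, and general $\theta$.*

The score $0$ is good and lies in every plane. By Lemma A.1, the norm $h_0(v)=b(0)\mathbb E|\langle v,X\rangle|$ is Euclidean. Change coordinates to make it a multiple of $|v|$. Injectivity of the cosine transform gives the second assertion of the lemma.

In particular, the directions of points of $\operatorname{supp}\mu$ are dense in the sphere. Any $\theta$ orthogonal to a point of $\operatorname{supp}\mu$ is good, so good scores are dense. The dimension bound says that any three of the listed vectors are linearly dependent. This is preserved under limits of the pair $(\theta,P)$, so it holds for all $\theta$. □

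**Proof of Lemma 3.2.**

*Step 1: the common density.*

Let $\sigma$ be surface measure on the sphere. By Lemma 3.1 there are a constant $k>0$ and a Borel probability kernel $\kappa_u=\kappa_{-u}$ on $(0,\infty)$ such that, for all Borel $f\ge0$,

$$\mathbb E[|X|f(X)]=k\iint f(ru)\,\kappa_u(dr)\,\sigma(du).$$

Define

$$F(u,s):=\int b(rs)\,\kappa_u(dr),\qquad g(x):=|x|^{-d-1}F\big(x/|x|,\,1/|x|\big).$$

The map $u\mapsto x=u/\langle\theta,u\rangle$ sends the hemisphere $\{\langle\theta,u\rangle>0\}$ onto $H_\theta$. Under this map, $\langle\theta,u\rangle=1/|x|$ and $\sigma(du)=|\theta|^{-1}|x|^{-d}dx$. Therefore

$$\mathbb E\Big[b(\langle\theta,X\rangle)\,|\langle\theta,X\rangle|\,f\Big(\frac X{\langle\theta,X\rangle}\Big)\Big]=\frac{2k}{|\theta|}\int_{H_\theta}f(x)g(x)\,dx.$$

This proves the first assertion.

*Step 2: equally distributed projections.*

Fix $\theta\ne0$. Let $W:=m_\theta^\perp$ and $\mathcal M:=\{w\in W:h_\theta(w)=1\}$. Since $\langle\theta,m_\theta\rangle=1$, we have $\mathbb R^d=\mathbb R\theta\oplus W$. Since $\dim W\ge2$, the set $\mathcal M$ is a connected $C^1$ manifold.

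For $w\in\mathcal M$, the vectors $m_\theta$ and $\nabla h_\theta(w)$ are linearly independent, because $m_\theta\neq0$ and their inner products with $w$ are $0$ and $1$. Apply Lemma 3.1 to $\operatorname{span}(\theta,w)$. Together with (2), it gives

$$\nabla h_\theta(\lambda\theta+w)\in\operatorname{span}\big(m_\theta,\nabla h_\theta(w)\big)\qquad\text{for all }\lambda\in\mathbb R.$$

Every tangent vector to $\mathcal M$ at $w$ is orthogonal to this span. So for each $\lambda$, the function $w\mapsto h_\theta(\lambda\theta+w)$ is constant on $\mathcal M$. By (2), so is $\mathbb E|\lambda+\langle w,\xi_\theta\rangle|$. The function $\lambda\mapsto\mathbb E|\lambda+Y|$ determines the law of an integrable $Y$ through its second distributional derivative. Hence $\langle w,\xi_\theta\rangle$ has the same law for all $w\in\mathcal M$.

*Step 3: the tails of $g$.*

Let $g_0(x):=b(0)|x|^{-d-1}$, and let $\eta(\rho)$ be the average of $|F(u,1/\rho)-b(0)|$ over the sphere. By dominated convergence,

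$$\eta(\rho)\le\frac{\mathbb E\big[|X|\,|b(|X|/\rho)-b(0)|\big]}{\mathbb E|X|}\longrightarrow0\qquad(\rho\to\infty).$$

Put $D_\theta(T):=T^2\int_{H_\theta\cap\{|x|>T\}}|g-g_0|$. The average of $D_{O\theta}(T)$ over a Haar-distributed rotation $O$ equals

$$T^2\int_{H_\theta\cap\{|x|>T\}}|x|^{-d-1}\eta(|x|)\,dx.$$

Since $\dim H_\theta=d-1$, for large $T$ this is at most a constant times $\sup_{\rho>T}\eta(\rho)$, which tends to zero. By Fatou's lemma, almost every $\theta$ admits a sequence $T_j\to\infty$ with $D_\theta(T_j)\to0$.

*Step 4: the sections are round.*

Fix such a $\theta$. Let $M:=\max_{w\in\mathcal M}|w|$, and write $\bar w$ for the orthogonal projection of $w$ onto $\theta^\perp$. For $w\in\mathcal M$, the set $\{\langle w,x\rangle>MT_j\}$ lies in $\{|x|>T_j\}$. So in the expression below, replacing $g$ by $g_0$ causes an error of at most $D_\theta(T_j)$. Substituting $x=\theta/|\theta|^2+T_jy$ and using dominated convergence, we obtain

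$$T_j^2\int_{H_\theta\cap\{\langle w,x\rangle>MT_j\}}g\ \longrightarrow\ b(0)\int_{\{y\in\theta^\perp:\langle\bar w,y\rangle>M\}}|y|^{-d-1}dy=C_d\,b(0)\frac{|\bar w|^2}{M^2},$$

where $0<C_d<\infty$. By Steps 1 and 2, the left side does not depend on $w\in\mathcal M$. So $|\bar w|$ is constant on $\mathcal M$, and the linear bijection $w\mapsto\bar w$ from $W$ to $\theta^\perp$ maps $\mathcal M$ onto a round sphere.

Finally, $\langle\bar w,\xi_\theta-m_\theta\rangle=\langle w,\xi_\theta\rangle$, because $\xi_\theta-m_\theta\in\theta^\perp$ and $w\perp m_\theta$. Step 2 and Cramér–Wold complete the proof. □

**Proof of Lemma 3.3.** For linearly independent $\theta,\theta'$, the set $\Lambda:=H_\theta\cap H_{\theta'}$ is an affine subspace of dimension $d-2\ge1$. Let $z(\theta,\theta')$ be the centroid of the measure with density $g$ on $\Lambda$, when it exists. This is a Borel function, and it is symmetric in its two arguments.

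Fix $\theta$ for which Lemma 3.2 gives rotation invariance, and fix $e\notin\mathbb R\theta$. The subspaces $H_\theta\cap H_{\lambda e}$, $\lambda\ne0$, are parallel and cover $H_\theta$ up to a null set. By Fubini's theorem, on almost every one of them $(1+|x|)g$ is integrable and $g$ agrees almost everywhere with a function of $|x-m_\theta|$. The centroid of such a subspace is the orthogonal projection of $m_\theta$ onto it.

Thus, for almost every pair, $z(\theta,\theta')$ is the projection of $m_\theta$ onto $\Lambda$. By symmetry, for almost every pair it is also the projection of $m_{\theta'}$. The normal space of $\Lambda$ is $\operatorname{span}(\theta,\theta')$, so

$$m_\theta-m_{\theta'}\in\operatorname{span}(\theta,\theta').$$

By continuity this holds for every linearly independent pair. Apply it also to $(\theta,-\theta')$ and add. Since $m$ is odd, we get $m_\theta\in\operatorname{span}(\theta,\theta')$. As $\theta'$ is arbitrary and $d\ge3$, it follows that $m_\theta\in\mathbb R\theta$.

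If $c_\theta$ and $m_\theta$ were linearly independent, Lemma 3.1 would put every gradient of $h_\theta$ in their span. A nonzero $v$ orthogonal to that span would then have $h_\theta(v)=\langle v,\nabla h_\theta(v)\rangle=0$, which is impossible. Hence $c_\theta\in\mathbb R\theta$. □

**Proof of Theorem 3.1.** Proposition 3.1 gives (i)⇒(ii), and Lemma 2.1 gives (ii)⇒(iii).

Assume (iii), and use the coordinates of Lemma 3.1. At $\theta\ne0$, the gradient of $\theta\mapsto\mathbb E\,\phi(|\langle\theta,X\rangle|)$ is $c_\theta-\nabla h_\theta(\theta)$. By Lemma 3.3 this is a multiple of $\theta$, so the function is constant on spheres. For unit vectors $e,e'$ and all $\lambda>0$ we thus have

$$\mathbb E\,\phi(\lambda|\langle e,X\rangle|)=\mathbb E\,\phi(\lambda|\langle e',X\rangle|).$$

On $[0,\infty)$ the loss is convex and Lipschitz. It is not affine there, because $\phi'(0)<0$ and $\phi\ge0$. By Lemma A.2, $|\langle e,X\rangle|$ and $|\langle e',X\rangle|$ have the same law. Since $\mu$ is symmetric, so do $\langle e,X\rangle$ and $\langle e',X\rangle$. By Cramér–Wold, $X$ is rotation invariant in these coordinates, which is (i). □

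## D PROOFS FOR BOUNDED LOSSES

The function $\psi$ is even, convex and 1-Lipschitz, and $\psi'(s)\to1$ as $s\to\infty$. For $s>0$,

$$\psi(s)-s=\int_0^\infty\phi+\int_s^\infty\phi-\int_{-s}^0(1-\phi)\ \ge\ \beta,\tag{4}$$

$$\psi(s)-s\psi'(s)=\int_0^\infty\phi+\int_s^\infty\phi+s\phi(s)-\int_{-s}^0\big(\phi(-s)-\phi(u)\big)du\ \xrightarrow[s\to\infty]{}\ \beta.\tag{5}$$

The limit uses monotone convergence, and the fact that $s\phi(s)\to0$ for a monotone integrable function. By convexity, the left side of (5) is at most $\psi(0)$.

Let $N(z):=\int_V|\langle z,y\rangle|\,p(y)\,dy$. This is a norm on $V$, differentiable away from $0$. Dominated convergence gives

$$J(t,0):=\lim_{\tau\downarrow0}J(t,\tau)=\sum_i\nu_iN(t-z_i),\qquad\lim_{r\to\infty}\nabla\Psi(rz)=\nabla N(z)\quad(z\ne0).\tag{6}$$

**Proof of Lemma 4.1.** Normalize the weights to sum to one, and let $v$ be a unit normal to $V$. The electorate $\nu^\varepsilon$ with voters $v+\varepsilon z_i$ is pointed. Consider scores $\theta=(v+\varepsilon t)/(\varepsilon\tau)$ with $t\in V$ and $\tau>0$. The nonzero elements of $K_{\nu^\varepsilon}$ are exactly those with $t\in\operatorname{conv}\{z_i\}$.

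Substituting $x=\varepsilon sv+y$ gives $L_{\nu^\varepsilon}(\theta)=\varepsilon J_\varepsilon(t,\tau)$, where

$$J_\varepsilon(t,\tau):=\sum_i\nu_i\int_V\int_{\mathbb R}\phi\Big(\operatorname{sgn}(s+\langle z_i,y\rangle)\,\frac{s+\langle t,y\rangle}{\tau}\Big)\,p(\varepsilon sv+y)\,ds\,dy.$$

The integral over $s$ of the loss factor alone is $\tau\psi(\langle t-z_i,y\rangle/\tau)$, which grows at most linearly in $|y|$. Also $p(\varepsilon sv+y)\le C(1+|y|)^{-d-2}$. So $J_\varepsilon\to J$ pointwise by dominated convergence, and

$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\inf L_{\nu^\varepsilon}\le\inf J.$$

By hypothesis $\Gamma(\nu^\varepsilon)=0$, while $L_{\nu^\varepsilon}(0)=\phi(0)>0$ does not depend on $\varepsilon$. Hence there are $t_\varepsilon\in\operatorname{conv}\{z_i\}$ and $\tau_\varepsilon>0$ with $\limsup J_\varepsilon(t_\varepsilon,\tau_\varepsilon)\le\inf J$. For the 0-1 loss we may take $\tau_\varepsilon=1$. Pass to a subsequence with $(t_\varepsilon,\tau_\varepsilon)\to(t,\tau)$, where $\tau\in[0,\infty]$.

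If $\tau=\infty$, the integrand tends to $\phi(0)p(y)$, whose integral over $V\times\mathbb R$ is infinite. This contradicts Fatou's lemma.

If $0<\tau<\infty$, the integrand converges almost everywhere to that of $J(t,\tau)$. If $\tau=0$, it converges almost everywhere to $p(y)$ times the indicator that $s+\langle z_i,y\rangle$ and $s+\langle t,y\rangle$ have opposite signs, and this has integral $N(t-z_i)$. In both cases Fatou's lemma gives $J(t,\tau)\le\inf J$. Since $t\in\operatorname{conv}\{z_i\}$, the lemma follows, using (6) when $\tau=0$. □

**Proof of Theorem 4.1.**

*Step 1: $N$ is Euclidean on every hyperplane $V$.*

Let $G:=\nabla N$ if $\beta\ge0$, and $G:=\nabla\Psi$ if $\beta<0$. Let $P\subset V$ be a nonzero subspace, with orthogonal projection $\pi$. We claim that for $z_i\in P\setminus\{0\}$ and real $\nu_i$,

$$\sum_i\nu_i\pi G(z_i)=0\quad\Longrightarrow\quad\sum_i\nu_iG(z_i)=0.\tag{7}$$

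Since $G$ is odd, we may assume that all $\nu_i>0$.

Suppose $\beta\ge0$. By (4) and (6), $\inf_{\tau>0}J(t,\tau)=J(t,0)$. The premise of (7) says that $t=0$ minimizes the convex function $J(\cdot,0)$ on $P$. By Lemma 4.1 it is then a minimizer on $V$. So the full gradient vanishes, which is the conclusion of (7).

Suppose $\beta<0$. Then $\phi$ is not the 0-1 loss, so $\psi(0)>0$ and $\psi$ is differentiable at $0$. Hence $\Psi$ is differentiable everywhere. With the even function $\chi(z):=\Psi(z)-\langle z,\nabla\Psi(z)\rangle$, we have

$$\nabla_tJ(0,1)=-\sum_i\nu_iG(z_i),\qquad\partial_\tau J(0,1)=\sum_i\nu_i\chi(z_i).$$

Here $\chi(0)>0$. By (5) and the reverse Fatou lemma, $\chi(z_0)<0$ for some long vector $z_0\in P$. Add to the list either the point $0$, or the two points $\pm z_0$ with equal weights. Neither addition changes $\nabla_tJ(0,1)$, and a suitable choice makes $\partial_\tau J(0,1)=0$. Then $(0,1)$ minimizes the convex function $J$ on $P\times(0,\infty)$. By Lemma 4.1 it is a global minimizer, so $\nabla_tJ(0,1)=0$. This proves (7).

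By (7), $\pi$ is injective on the span of $G(P\setminus\{0\})$. Therefore

$$\dim\operatorname{span}G(P\setminus\{0\})\le\dim P.\tag{8}$$

By (6), this span contains $\nabla N(P\setminus\{0\})$ in both cases. Since $\dim V\ge3$, Lemma A.1 shows that $N$ is Euclidean.

*Step 2: the directions.*

Let $q(x):=\int_0^\infty r^{d-1}p(rx)\,dr$ for $x\ne0$. This function is positive, even, continuous and homogeneous of degree $-d$. On the sphere it is the density of $X/|X|$. Polar coordinates in $V$ give

$$N(z)=\int_{\mathbb S^{d-1}\cap V}|\langle z,u\rangle|\,q(u)\,du.$$

Every Euclidean norm on $V$ can be written as $\int_V|\langle z,y\rangle|e^{-Q(y)}dy$ for a positive definite quadratic form $Q$. In polar coordinates, this is the cosine transform of a multiple of $Q^{-d/2}$. By injectivity and continuity, $q^{-2/d}$ is a quadratic form on $V$.

Any two vectors lie in a common hyperplane $V$. So $q^{-2/d}$, extended by zero at the origin, satisfies the parallelogram law on $\mathbb R^d$. Being continuous and positive away from $0$, it is a positive definite quadratic form $|Ax|^2$. The function $q$ associated with $AX$ is $|\det A|^{-1}q(A^{-1}x)$, a multiple of $|x|^{-d}$. Hence $AX/|AX|$ is uniform.

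*Step 3: the lengths, when $\beta<0$.*

Replace $X$ by $AX$, which preserves the hypotheses. Now $N$ is a multiple of $|z|$ on every $V$. Apply (8) to the line $P=\mathbb Rz$. The span has dimension one and contains $\nabla N(z)$, so $\nabla\Psi(z)$ is a multiple of $z$. Thus $\Psi$ is constant on the spheres of $V$.

On $[0,\infty)$ the function $\psi$ is convex and Lipschitz, with slope $0$ at the origin and limiting slope $1$. Apply Lemma A.2 to the absolute projections of a random vector with density proportional to $p|_V$. By symmetry and Cramér–Wold, this vector is rotation invariant, so the continuous function $p|_V$ is radial. Any two points of equal norm lie in a common $V$. Hence $p$ is radial on $\mathbb R^d$. □

## E PROOF OF THE REWEIGHTING BOUND

**Proof of Theorem 5.1.** Let $\mu_4$ be the law of $(X_1,\dots,X_4)$. It is a regular design.

*Step 1: $\mu_4$ is not angularly elliptical.*

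This is the argument of Kotlarski (1967). Suppose otherwise, so that $q^{-1/2}$ is a quadratic form, with $q$ as in Appendix D. This form is invariant under permutations and sign changes of the coordinates, so it is a multiple of $|x|^2$. The direction is therefore uniform, and $(X_1/X_3,X_2/X_3)$ has the same law as for independent standard Gaussians $G_1,G_2,G_3$.

Put $k(s):=\mathbb E|X_1|^{is}/\mathbb E|G_1|^{is}$. The denominator never vanishes, because the Gamma function has no zeros. The equality of laws gives $k(s)k(t)k(-s-t)=1$. Taking $t=0$ gives $|k|=1$, and then $k(s+t)=k(s)k(t)$. By continuity, $k(s)=e^{i\gamma s}$ for some real $\gamma$. So $|X_1|$ has the law of $e^\gamma|G_1|$, contradicting boundedness.

By Theorem 3.1 or Theorem 4.1, some pointed electorate $\nu$ in $\mathbb R^4$ has a positive gap under $\mu_4$. Call this gap $2\delta$.

*Step 2: the gap is stable.*

Let $Q\ll\mu_4$ be a probability measure within total variation distance $\eta$ of $\mu_4$. If $\phi\in\mathcal B$, the risks of $\nu$ under $Q$ and $\mu_4$ differ everywhere by at most $\eta$.

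If $\phi\in\mathcal C$, the risk under $\mu_4$ is coercive. Choose $R$ so that it is at least $\phi(0)+2$ on $\{|\theta|=R\}$, and let $M$ bound the norm on the support of $\mu_4$. On the ball of radius $R$, the two risks differ by at most $\eta\,\phi(-RM)$. For small $\eta$, both are larger on the boundary than at the origin. By convexity, their infima over $K_\nu$ and over $\mathbb R^4$ may then be taken inside this ball.

In either case, we can fix $\eta>0$ so that the gap of $\nu$ is at least $\delta$ under every such $Q$.

*Step 3: some block is almost unchanged.*

Set $c:=\eta^2/4$. Jensen's inequality gives

$$\mathrm{KL}(w\mu\,\|\,\mu)=\mathbb E[w\log w]\le\log\mathbb E\,w^2\le cd.$$

Choose $\lfloor d/4\rfloor\ge d/8$ disjoint blocks of four coordinates. Since $\mu$ is a product measure, the relative entropies of the block marginals sum to at most $\mathrm{KL}(w\mu\,\|\,\mu)$. So some block marginal $Q$ of $w\mu$ satisfies $\mathrm{KL}(Q\,\|\,\mu_4)\le8c$. By Pinsker's inequality, its total variation distance from $\mu_4$ is at most $2\sqrt c=\eta$.

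Place the voters of $\nu$ on this block. For scores supported on the block, the risk under $w\mu$ equals the risk under $Q$, and these scores include all of $K_\nu$. Allowing the remaining coordinates can only lower the unconstrained infimum. Hence $\Gamma(\nu)\ge\delta$ under $w\mu$. □
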